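\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\epi}{epi}
\newenvironment{Proof}[1][Proof]{\par\noindent{\bf #1.} }{$\hfill\Box$\par\medskip}

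\begin{document}

\title{\textbf{On Enlarging the Class of\\ Generalized Polyhedral Convex Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Generalized polyhedral convex sets in locally convex spaces are stable under products, affine preimages, closed affine images, and closed conic hulls. We ask what these constructions produce when one more closed convex set is admitted. The set is called universal if they produce every closed convex set of dimension less than $\beth_\omega$, in particular every closed convex subset of a separable Banach space. We characterize the universal sets by chains of faces and prove that the non-universal sets are themselves stable under all the constructions and under polarity. A set with polyhedral finite-dimensional sections, or with polyhedral finite-dimensional images, is either generalized polyhedral or universal. A closed convex subset of a Fr\'echet space with an infinite increasing chain of faces has every finite-dimensional convex body as a section. Finally, every set which is infinite-dimensional modulo its lineality space produces a planar set that is not definable in any o-minimal structure.
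\end{quote}

\section{Introduction}

A \textit{generalized polyhedral convex set} (gpcs) in a locally convex Hausdorff topological vector space (lcHtvs) is a set cut out of a closed affine subspace by finitely many continuous linear inequalities \cite[Definition~2.195]{BS}. Luan, Yao and Yen \cite{LYY} showed that these sets obey the rules known for convex polyhedra \cite[Section~19]{Rock}, provided that closures are taken where needed. Preimages, closed images, closed sums, closed convex hulls of finite unions, closed conic hulls and polars of gpcs are again gpcs.

\medskip
Yet every gpcs is the sum of a finite-dimensional polyhedron and a closed linear subspace \cite[Theorem~2.7]{LY}. Other notions of polyhedrality admit bounded infinite-dimensional sets. Klee \cite{Klee60} required all finite-dimensional sections to be polytopes, which is the most general of the eight definitions compared by Fonf and Vesel\'y \cite{FV}. The standard example is the unit ball of $c_0$. It is used in \cite{LYY} to distinguish gpcs from the polytopes of Maserick \cite{Mas}. This leads to the question of the present paper: \textit{If the ball of $c_0$, or some other closed convex set, is added to the gpcs, which sets can be built by finitely many of the constructions of} \cite{LYY}?

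\medskip
In finite dimensions, such questions belong to the theory of conic representations and lifts \cite{BTN,GPT}, where the known results mostly limit what a given set can produce. Fawzi \cite{Faw} proved that the cone of positive semidefinite $3\times3$ matrices cannot be obtained from second-order cones. Saunderson \cite{Sau} found a general obstruction for cones without long chains of faces. Meyer \cite{Mey} classified finite-dimensional convex sets up to infinitary primitive positive definitions, in which a set may be used infinitely many times. Here we allow only finitely many steps, but the spaces are arbitrary.

\medskip
In infinite dimensions, Lindenstrauss \cite{Lin} showed that \textit{the unit ball of every infinite-dimensional Banach space has a planar image whose closure is not a polygon}. Some particular sets are known to produce much more. For instance, every separable Banach space is isometric to a subspace of $\ell_\infty$ and to a quotient of $\ell_1$. See also \cite[Section~5]{SR} for a non-polygonal section of the Hilbert cube. We know of no earlier description of the sets that produce all the others.

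\medskip
We call a class of closed convex sets a \textit{calculus} if it contains the gpcs and is stable under products, affine preimages, closed affine images, and closed conic hulls. Up to an unavoidable bound on cardinalities, our answer is as follows. \textit{A calculus contains every closed convex set as soon as it contains one nonempty set with empty intrinsic core. The sets that do not generate everything form a calculus, which is therefore the largest proper one} (Theorem~\ref{main}). \textit{Each infinite-dimensional polytope in the sense of Klee generates everything} (Corollary~\ref{zeroone}), whereas the ball of a Hilbert space does not (Proposition~\ref{round}). However, \textit{a calculus whose planar members are semialgebraic, or merely o-minimal, contains only sums of finite-dimensional sets and closed subspaces} (Corollary~\ref{tame}). Thus the form of the definition in \cite{BS} is forced by the constructions, and the same form would be forced on any semialgebraic analogue. These results assume neither completeness nor the existence of interior points.

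\medskip
Section~2 introduces calculi. Section~3 treats increasing chains of faces, and Section~4 characterizes the universal sets. Polytopes are considered in Section~5, and planar sets in Section~6.

\section{Calculi of Closed Convex Sets}

All spaces are real. The dual $X^*$ of a lcHtvs $X$ carries the weak$^*$ topology. Cones are convex and contain $0$. We write
$$K^*=\{x^*\mid \langle x^*,x\rangle\ge0\ \ \forall x\in K\},\qquad D^o=\{x^*\mid \langle x^*,x\rangle\le1\ \ \forall x\in D\}$$
for the dual of a cone $K$ and the polar of a set $D$. Any vector space is a lcHtvs in its finest locally convex topology, and all linear mappings defined on it are then continuous. We use this topology on the space $\R^{(\Gamma)}$ of finitely supported functions on a set $\Gamma$, and the product topology on $\R^\Gamma$. The nonnegative cone of $\R^{(\Gamma)}$ is denoted by $\Phi(\Gamma)$, and $\Phi:=\Phi(\N)$.

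\begin{Definition}{\rm A class $\cK$ of closed convex sets, each given with its ambient lcHtvs, is a \textit{calculus} if it contains all gpcs and is stable under the operations
$$(D_1,D_2)\mapsto D_1\times D_2,\qquad D\mapsto T^{-1}(D),\qquad D\mapsto\overline{T(D)},\qquad D\mapsto\overline{\cone D},$$
where $T$ is any continuous affine mapping between lcHtvs. The smallest calculus containing $D$ is denoted by $\cK(D)$.}
\end{Definition}

By \cite[Propositions~2.7 and~2.17]{LYY}, the gpcs form a calculus. The diagonal and addition mappings show that every calculus is stable under finite intersections and closed sums. Stability under polarity is not required.

\medskip
For a nonempty closed convex set $D$, the lineality space $\lin D$ is the closed subspace of all $v$ with $D+\R v=D$. It contains the direction of every line lying in $D$. As in \cite{Rock}, put
$$\rank D=\dim\big(\spn(D-D)/\lin D\big),$$
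the dimension being algebraic. If the rank is finite and $W$ is a complement of $X_0:=\lin D$ in $\spn D$, then
\begin{equation}\label{cyl}
D=C+X_0,\qquad C=D\cap W,\qquad \dim W<\infty .
\end{equation}
In this case a calculus contains $D$ if and only if it contains $C$, and $D$ is a gpcs if and only if $C$ is a polyhedron \cite[Theorem~2.7]{LY}.

\begin{Definition}{\rm Let $\beth_0=\aleph_0$, $\beth_{n+1}=2^{\beth_n}$, and $\beth_\omega=\sup_n\beth_n$. A closed convex set is \textit{small} if it is empty or has rank less than $\beth_\omega$. The class of small sets is denoted by $\cS$. A set $D$ is \textit{universal} if $\cS\subset\cK(D)$. A calculus is \textit{proper} if it does not contain $\cS$.}
\end{Definition}

All closed convex subsets of separable Fr\'echet spaces and of their iterated duals are small. Proposition~\ref{orthant} will show that $\beth_\omega$ is the correct bound.

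\medskip
It is convenient to work with cones. For a nonempty closed convex set $D\subset X$, let
$$\widehat D=\overline{\cone(\{1\}\times D)}\subset\R\times X .$$
This is the only closed cone $M\subset\R_+\times X$ with $\{x\mid(1,x)\in M\}=D$, because every point of such a cone is a limit of its points with positive first coordinate. A calculus contains $D$ if and only if it contains $\widehat D$. Note also that $\rank\widehat D=\rank D+1$, and that $\widehat D^{\,*}$ is the cone of continuous affine functions which are nonnegative on $D$.

For closed cones $K$ and $K'$, we write $K\succeq K'$ if $K'$ is obtained from $K$ by finitely many preimages and closed images under continuous linear mappings. The bipolar theorem gives
\begin{equation}\label{adj}
\big(\overline{T(K)}\big)^*=(T^*)^{-1}(K^*),\qquad \big(T^{-1}(K)\big)^*=\overline{T^*(K^*)}.
\end{equation}
Hence $K\succeq K'$ implies $K^*\succeq K'^*$. The cone $K^{**}$ is $K$ with the weak topology on the ambient space. So $K$ is a preimage of $K^{**}$, and $K^{**}$ is an image of $K$.

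\begin{Lemma}\label{cones}
Let $\cC$ be a class of closed cones which contains $\R_+$ and is stable under finite products, continuous linear preimages, and duals. Then the sets $D$ with $\widehat D\in\cC$, together with the empty sets, form a calculus. It is stable under polarity, and its cones are exactly the members of $\cC$.
\end{Lemma}
\begin{Proof}
By \eqref{adj}, $\cC$ is stable under closed continuous linear images. In particular, it contains the zero cone of every lcHtvs. A nonempty gpcs can be written as $D=\{x\mid Ax=y,\ \langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,p\}$ with $A$ continuous and linear. Then $\widehat D$ is a linear preimage of $\{0\}\times\R_+^{p+1}$.

For $Tx=Sx+y$ with $S$ linear, put $\widehat T(t,x)=(t,Sx+ty)$. The cones associated with $T^{-1}(D)$ (if it is nonempty), $\overline{T(D)}$, $D_1\times D_2$, and $D^o$ are, respectively,
$$\widehat T^{-1}(\widehat D),\qquad \overline{\widehat T(\widehat D)},\qquad \{(t,x_1,x_2)\mid (t,x_i)\in\widehat D_i,\ i=1,2\},$$
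and $\{(t,x^*)\mid t\ge0,\ (t,-x^*)\in\widehat D^{\,*}\}$. All of them belong to $\cC$. The cone $\overline{\cone D}$ is the closed projection of $\widehat D$ to $X$. Finally, for a closed cone $K$ one has $\widehat K=\R_+\times K$, which belongs to $\cC$ if and only if $K$ does.
\end{Proof}

\begin{Proposition}\label{orthant}
{\rm (i)} The class $\cS$ is a calculus, stable under polarity. A closed cone has finite rank if and only if its dual does.

{\rm (ii)} $\Phi\succeq K$ for every small closed cone $K$. Hence $\cK(\Phi)=\cS$.

{\rm (iii)} For a closed cone $K$, one has $K\succeq\Phi$ if and only if $K^*\succeq\Phi$.
\end{Proposition}
\begin{Proof}
(i) The rank is additive under products and does not increase under linear preimages. Restriction of functionals embeds $\spn K^*/\lin K^*$ in the algebraic dual of $\spn K/\lin K$. So $K^*$ is small, or of finite rank, whenever $K$ is. Now use $\rank K^{**}=\rank K$ and Lemma~\ref{cones}.

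(ii) Let $\Gamma$ be infinite. The closure of $\Phi(\Gamma)$ in $\R^\Gamma$ is $\R^\Gamma_+$. By Hausdorff's theorem on independent families \cite{Hau}, there are sets $A_i\subset\Gamma$, $i\in I$, with $|I|=2^{|\Gamma|}$, none of which is covered by finitely many of the others. A finite sum $\sum u_i\mathbf 1_{A_i}$ is therefore nonnegative if and only if all $u_i\ge0$. Thus $\Phi(\Gamma)\succeq\R^\Gamma_+\succeq\Phi(I)$. By induction, $\Phi\succeq\Phi(\Gamma)$ whenever $|\Gamma|=\beth_n$.

Let $K\subset X$ be small and let $\pi:X\to X/\lin K$ be the quotient mapping. Then $K=\pi^{-1}(\pi(K))$, so $\pi(K)$ is closed. It has at most $\beth_n$ points for some $n$. Mapping the unit vectors of $\R^{(\Gamma)}$ onto these points gives $\Phi(\Gamma)\succeq\pi(K)\succeq K$.

(iii) If $K\succeq\Phi$, then $K^*\succeq\Phi^*=\R^\N_+\succeq\Phi$. Applying this to $K^*$ and using $K\succeq K^{**}$, we get the converse.
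\end{Proof}

\section{Increasing Chains of Faces}

Faces are understood algebraically, as in \cite[Definition~2.3]{LYY}, and need not be closed. We recall some standard facts; see \cite[Sections~2.1 and~3.3]{DR}. The smallest face of a convex set $D$ containing a point $p\in D$ is
\begin{equation}\label{minface}
F_D(p)=\{x\in D\mid p+\varepsilon(p-x)\in D\ \text{for some }\varepsilon>0\}.
\end{equation}
For a cone $K$, this reads $F_K(z)=\{x\in K\mid \lambda z-x\in K\text{ for some }\lambda>0\}$. The \textit{intrinsic core} of $D$ is $\icr D=\{p\in D\mid F_D(p)=D\}$. If $F$ is a face of $D$, then $p\in\icr F$ means that $F=F_D(p)$. In that case, with $V_F:=\spn(F-F)$ and $R_p:=\cone(D-p)$, one has
\begin{equation}\label{VF}
V_F=R_p\cap(-R_p),\qquad F=D\cap(p+V_F).
\end{equation}

\begin{Definition}{\rm A convex set is \textit{Noetherian} if it has no strictly increasing infinite sequence of faces. A sequence $(z_n)$ in a cone $K$ is \textit{escaping} if $z_n\notin F_K(z_1+\dots+z_{n-1})$ for all $n\ge1$, the empty sum being $0$.}
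\end{Definition}

Every gpcs is Noetherian by \cite[Theorem~2.4]{LYY}. The next lemma collects some elementary properties.

\begin{Lemma}\label{noeth}
{\rm (i)} A cone is Noetherian if and only if it has no escaping sequence.

{\rm (ii)} Finite products, linear preimages, and linear images (without closure) of Noetherian cones are Noetherian.

{\rm (iii)} Every nonempty face of a Noetherian set has nonempty intrinsic core.

{\rm (iv)} Let $F_1\subsetneq F_2\subsetneq\cdots$ be faces of a closed convex set $D$, let $p_1\in F_1$, and let $p_n\in F_n\setminus F_{n-1}$ for $n\ge2$. Then the sequence $(1,p_n)$ is escaping in $\widehat D$. Hence $D$ is Noetherian if $\widehat D$ is.
\end{Lemma}
\begin{Proof}
(i) For an escaping sequence, the faces $F_K(z_1+\dots+z_n)$ increase strictly. Conversely, given nonempty faces $F_0\subsetneq F_1\subsetneq\cdots$, take $z_n\in F_n\setminus F_{n-1}$.

(ii) For products, use $F_{K\times K'}(z,z')=F_K(z)\times F_{K'}(z')$ and (i). If $(z_n)$ is escaping in $T^{-1}(K)$, then $(Tz_n)$ is escaping in $K$. If $z_n\in K$ and $(Tz_n)$ is escaping in $T(K)$, then $(z_n)$ is escaping in $K$.

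(iii) Given a nonempty face $F$ of $D$, choose $p\in F$ with $F_D(p)$ maximal. For $x\in F$, the face $F_D(\frac12(p+x))$ contains $p$ and $x$, so it equals $F_D(p)$. Thus $F=F_D(p)$.

(iv) The case $n=1$ is clear. Suppose that $n\ge2$ and $\lambda\sum_{j<n}(1,p_j)-(1,p_n)\in\widehat D$. Increasing $\lambda$, we may assume that this vector is $t(1,y)$ with $t>0$ and $y\in D$. Then the barycenter of $p_1,\dots,p_{n-1}$, which lies in $F_{n-1}$, is a convex combination of $p_n$ and $y$ with positive coefficients. This gives $p_n\in F_{n-1}$, a contradiction.
\end{Proof}

\begin{Theorem}\label{chain}
If a closed cone $K\subset X$ is not Noetherian, then there are continuous linear mappings $T:X\to\R^\N$ and $A:\R^{(\N)}\to\R^\N$ such that $\Phi=A^{-1}\big(\overline{T(K)}\big)$.
\end{Theorem}

The proof rests on the following lemma, which produces an approximate copy of $\Phi$.

\begin{Lemma}\label{biorth}
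Let $(z_n)$ be escaping in a closed cone $K$, and let $\varepsilon_n>0$. There exist $c_n\in(0,\varepsilon_n]$ and $x_n^*\in K^*$ such that the vectors $x_n=c_nz_n$ satisfy
\begin{equation}\label{almost}
\langle x_n^*,x_n\rangle=1,\qquad \sum_{j\ne n}\langle x_n^*,x_j\rangle\le2^{-n}\qquad(n\ge1).
\end{equation}
\end{Lemma}
\begin{Proof}
Suppose that $x_j$ and $x_j^*$ have been chosen for $j<n$. Take $c_n\in(0,\varepsilon_n]$ so small that $\langle x_j^*,x_n\rangle\le4^{-n}$ for all $j<n$. Put $s=x_1+\dots+x_{n-1}$. Since $(z_n)$ is escaping, $4^ns-x_n\notin K$. By separation, there is $x_n^*\in K^*$ with
$$\langle x_n^*,x_n\rangle>4^n\langle x_n^*,s\rangle\ge0 .$$
Normalize it so that $\langle x_n^*,x_n\rangle=1$. When the induction is complete, the sum in \eqref{almost} is at most $4^{-n}+\sum_{j>n}4^{-j}\le2^{-n}$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{chain}]
Take $x_n$ and $x_n^*$ from Lemma~\ref{biorth}, and put $Tx=(\langle x_n^*,x\rangle)_n$. Then $\overline{T(K)}\subset\R^\N_+$. We remove the errors in \eqref{almost} by repeating every coordinate infinitely often, a familiar device in the isometric theory of Banach spaces. Let $k:\N\to\N$ take each value infinitely many times, and define
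$$Au=\sum_{j=1}^\infty u_{k(j)}Tx_j\qquad(u\in\R^{(\N)}).$$
By \eqref{almost}, the series converges in $\R^\N$ and $|(Au)_n-u_{k(n)}|\le2^{-n}\|u\|_\infty$. If $u\in\Phi$, then all partial sums lie in $T(K)$, so $Au\in\overline{T(K)}$. Conversely, if $Au\in\overline{T(K)}$, then $u_{k(n)}\ge-2^{-n}\|u\|_\infty$ for every $n$. Hence $u\in\Phi$.
\end{Proof}

In a Fr\'echet space the series can be summed in the space itself, and a single preimage suffices.

\begin{Theorem}\label{sections}
For a closed convex subset $D$ of a Fr\'echet space $X$, the following are equivalent:
\begin{description}
\item{\rm (a)} $D$ is not Noetherian;
\item{\rm (b)} every nonempty bounded closed convex subset $C$ of a separable normed space $Y$ has the form $A^{-1}(D)$ for an injective continuous affine mapping $A:Y\to X$.
\end{description}
In particular, if $D\ne\emptyset$ and $\icr D=\emptyset$, then every finite-dimensional convex body is affinely equivalent to a section of $D$.
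\end{Theorem}
\begin{Proof}
Assume (a). Choose $p_n$ as in Lemma~\ref{noeth}(iv), and translate $D$ so that $p_1=0$. Let $(|\cdot|_n)$ be an increasing sequence of seminorms defining the topology of $X$. Apply Lemma~\ref{biorth} to $z_n=(1,p_n)\in\widehat D$ and $\varepsilon_n=2^{-n}/(1+|p_n|_n)$.

As $Y\setminus C$ is a Lindel\"of space, there are continuous affine functions $h_j$, $j\ge2$, with $C=\{y\mid h_j(y)\ge0\ \forall j\}$. After rescaling and repeating them, we may assume that $h_j\le1$ on $C$, that $|h_j(y)|\le1+\|y\|$ on $Y$, and that each function occurs infinitely often. Then
$$Ay=\sum_{j\ge2}c_jh_j(y)p_j$$
is a continuous affine mapping. For a fixed $y$, we have $(1,Ay)=\sum_{j\ge1}u_jx_j$, where
$$u_j=h_j(y)\quad(j\ge2),\qquad u_1=\frac1{c_1}\Big(1-\sum_{j\ge2}c_jh_j(y)\Big).$$
If $y\in C$, then all $u_j\ge0$, so $(1,Ay)\in\widehat D$ and $Ay\in D$. If $Ay\in D$, then applying $x_n^*$ gives $h_n(y)\ge-2^{-n}\|u\|_\infty$ for all $n\ge2$, so $y\in C$. Thus $C=A^{-1}(D)$. Since $C$ is nonempty and contains no line, $A$ is injective.

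Assume (b). Let $C=\prod_n[0,1/n]\subset\ell_2$ and $y_n=(\frac12,\frac14,\dots,\frac1{2n},0,0,\dots)$. By \eqref{minface}, for $y,y'\in C$ one has $y\in F_C(y')$ if and only if $Ay\in F_D(Ay')$. The faces $F_C(y_n)$ increase strictly, hence so do the faces $F_D(Ay_n)$.

The last assertion follows from Lemma~\ref{noeth}(iii).
\end{Proof}

\section{The Largest Proper Calculus}

A Noetherian set may still be universal, since taking a closure can create new chains of faces. We will show that all such chains are detected by passing to faces and to algebraic duals.

\medskip
Let $F$ be a nonempty face of a closed cone $K$. Give $\spn F$ its finest locally convex topology. Since $F=K\cap\spn F$, the cone $F$ is closed there and $K\succeq F$. Its dual is denoted by $F^\sharp$. It consists of all linear functionals on $\spn F$ that are nonnegative on $F$.

\begin{Definition}{\rm The \textit{derived cones} of a closed cone $K$ are the terms of the finite sequences $K_0=K,K_1,\dots,K_n$ in which $K_{i+1}=F_i^\sharp$ for some nonempty face $F_i$ of $K_i$.}
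\end{Definition}

\begin{Theorem}\label{main}
For a nonempty closed convex set $D$ in a lcHtvs, the following are equivalent:
\begin{description}
\item{\rm (a)} $D$ is universal;
\item{\rm (b)} $\cK(D)$ contains a nonempty set with empty intrinsic core;
\item{\rm (c)} some derived cone of $\widehat D$ is not Noetherian;
\item{\rm (d)} $\widehat D\succeq K$ for every small closed cone $K$.
\end{description}
The class $\cN$ of non-universal closed convex sets is a proper calculus which contains every proper calculus. It is stable under polarity, and all its members are Noetherian.
\end{Theorem}

Thus, if a family of sets generates $\cS$, then one of its members already does so. By (d), one copy of that member is enough, and products are not needed.

\medskip
For the proof, call a class $\cM$ of closed Noetherian cones \textit{admissible} if $\R_+\in\cM$ and $F^\sharp\in\cM$ for every nonempty face $F$ of a member of $\cM$. Let $\cL(\cM)$ be the class of those closed cones $K\subset X$ that can be written as
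\begin{equation}\label{lift}
K=\{x\in X\mid (x,m)\in\Lambda\ \text{for some } m\in M\}.
\end{equation}
Here $M=M_1\times\dots\times M_k$ with $M_i\in\cM$, and $\Lambda$ is a linear subspace of $X\times\spn M$, not necessarily closed. The next lemma shows that closures never lead outside this class. Its proof uses facial reduction \cite{BW}, as is done for finite-dimensional lifts in \cite{GPT} and \cite[Lemma~3.4]{Sau}. The chain condition supplies the interior point which is automatic in finite dimensions.

\begin{Lemma}\label{lifts}
If $\cM$ is admissible, then $\cL(\cM)$ contains $\cM$, consists of Noetherian cones, and is stable under finite products, continuous linear preimages, and duals.
\end{Lemma}
\begin{Proof}
The cone \eqref{lift} is a linear image of a linear preimage of $M$, so it is Noetherian by Lemma~\ref{noeth}(ii). The inclusion $\cM\subset\cL(\cM)$ and the stability under products and preimages follow directly from \eqref{lift}. It remains to treat $K^*$.

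The cone $N=\{m\in M\mid (x,m)\in\Lambda\text{ for some }x\}$ is the intersection of $M$ with a linear subspace. By Lemma~\ref{noeth}, there is $z=(z_1,\dots,z_k)\in\icr N$. Then
$$N\subset F:=F_M(z)=F_1\times\dots\times F_k,\qquad F_i:=F_{M_i}(z_i).$$
Put $W=\spn F$ and $\Lambda_0=\Lambda\cap(X\times W)$. Formula \eqref{lift} remains valid with $F$ and $\Lambda_0$ in place of $M$ and $\Lambda$. Choose $x_0$ with $(x_0,z)\in\Lambda_0$. For each $w\in W=F-F$, one has $w+\lambda z\in F$ when $\lambda$ is large. Therefore
\begin{equation}\label{riesz}
X\times W=\Lambda_0+(X\times F).
\end{equation}

Let $x^*\in K^*$. The linear functional $(x,m)\mapsto\langle x^*,x\rangle$ on $\Lambda_0$ is nonnegative on $\Lambda_0\cap(X\times F)$. Equality \eqref{riesz} is the hypothesis of the M.~Riesz extension theorem, so this functional has a linear extension to $X\times W$ which is nonnegative on $X\times F$. The extension vanishes on the subspace $X\times\{0\}$. Hence there are $g_i\in F_i^\sharp$ such that
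\begin{equation}\label{duallift}
\langle x^*,x\rangle=g_1(m_1)+\dots+g_k(m_k)\qquad\forall (x,m)\in\Lambda_0 .
\end{equation}
Conversely, \eqref{duallift} with $g_i\in F_i^\sharp$ implies $x^*\in K^*$. Since \eqref{duallift} is a linear condition on $(x^*,g_1,\dots,g_k)$, it represents $K^*$ in the form \eqref{lift} over $F_1^\sharp\times\dots\times F_k^\sharp$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{main}]
As $\icr\Phi=\emptyset$, (a) implies (b). Since a calculus containing $\widehat C$ contains $C$, (d) implies (a).

Assume (c). By Theorem~\ref{chain}, some derived cone $K_n$ of $\widehat D$ satisfies $K_n\succeq\Phi$. If $K_{i+1}=F_i^\sharp\succeq\Phi$, then $K_i\succeq F_i\succeq\Phi$ by Proposition~\ref{orthant}(iii). Hence $\widehat D\succeq\Phi$, and (d) follows from Proposition~\ref{orthant}(ii).

Now let $\cM$ be the class of closed cones all of whose derived cones are Noetherian. It is admissible. By Lemmas~\ref{lifts} and~\ref{cones}, the sets $C$ with $\widehat C\in\cL(\cM)$, together with the empty sets, form a calculus $\cN'$ which is stable under polarity. By Lemma~\ref{noeth}, its nonempty members are Noetherian and have nonempty intrinsic core. If (c) fails, then $\widehat D\in\cM$, so $\cK(D)\subset\cN'$ and (b) fails. This proves the equivalences and the inclusion $\cN\subset\cN'$.

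A proper calculus has no universal member, so it is contained in $\cN$. As $\Phi\notin\cN'$, this applies to $\cN'$. Hence $\cN=\cN'$.
\end{Proof}

The class $\cN$ contains many sets of infinite rank. With Lemma~\ref{lifts}, the neighborliness argument of Fawzi \cite{Faw} and Saunderson \cite{Sau} carries over to infinite dimensions, even when closures are allowed at every step.

\begin{Proposition}\label{round}
There is a calculus which contains the unit balls of all reflexive, strictly convex and smooth Banach spaces, but not the cone $S^3_+$ of positive semidefinite $3\times3$ matrices.
\end{Proposition}
\begin{Proof}
Let $\cM$ consist of the zero cones and of the closed cones that are linearly isomorphic to $\{(t,z)\in\R\times Z\mid\|z\|\le t\}$ for such a space $Z$, possibly $Z=\{0\}$. By strict convexity, the nonempty faces of this cone are $\{0\}$, the boundary rays, and the cone itself. A linear functional which is nonnegative on the cone is bounded, and $Z^*$ is again reflexive, strictly convex and smooth. So $\cM$ is admissible. By Lemmas~\ref{lifts} and~\ref{cones}, it suffices to show that $S^3_+\notin\cL(\cM)$.

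Suppose that $K=S^3_+$ has the form \eqref{lift}. Let $v_n=(1,n,n^2)^{\top}$ and choose $m^n\in M$ with $(v_nv_n^{\top},m^n)\in\Lambda$. Pass to a subsequence along which, for each $i$, the faces $F_{M_i}(m^n_i)$ are either all equal or are pairwise distinct rays. Let $a,b,c$ be three distinct indices in this subsequence. In both cases $m_i^c\in F_{M_i}(m_i^a+m_i^b)$. Hence
$$\lambda(v_av_a^{\top}+v_bv_b^{\top})-v_cv_c^{\top}\in S^3_+$$
for some $\lambda>0$. This is impossible, because $v_a,v_b,v_c$ are linearly independent.
\end{Proof}

\begin{Corollary}
If a Banach space contains an isomorphic copy of $c_0$ or $\ell_1$, then its unit ball is universal. A Banach space with an unconditional basis is reflexive if and only if it has an equivalent norm whose unit ball is not universal.
\end{Corollary}
\begin{Proof}
Suppose that the first assertion fails. Taking a preimage, we find in $\cN$ the ball of an equivalent norm on $c_0$ or $\ell_1$. With the ball of a Banach space, $\cN$ contains the ball of its normed dual: take the polar, and then its preimage under the identity from the norm topology to the weak$^*$ topology. So $\cN$ contains the ball of an equivalent norm on $\ell_\infty$ and, taking a closed image, that of an equivalent norm on $\ell_\infty/c_0$. By Partington's theorem \cite{Par}, $\ell_\infty/c_0$ with any equivalent norm contains $\ell_\infty$ isometrically. Thus the usual ball of $\ell_\infty$ belongs to $\cN$. But its faces defined by $x_k=1$ for all $k>n$ increase strictly with $n$, contrary to Theorem~\ref{main}.

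A nonreflexive space with an unconditional basis contains $c_0$ or $\ell_1$ \cite{Jam}, and every separable Banach space has an equivalent strictly convex and smooth norm \cite{Day55}. So the second assertion follows from the first and Proposition~\ref{round}.
\end{Proof}

\section{Infinite-Dimensional Polytopes}

We now return to the sets that prompted the question. Two properties of a gpcs $D$ are that $\cone(D-p)$ is closed for every $p\in D$, and that its finite-dimensional images are polyhedra \cite[Propositions~2.19 and~2.7]{LYY}. For a set of infinite rank, either property implies universality.

\begin{Theorem}\label{poly}
Let $D\subset X$ be a closed convex set of infinite rank. Then $D$ is universal in each of the following cases:
\begin{description}
\item{\rm (i)} $\cone(D-p)\cap E$ is closed for every $p\in D$ and every finite-dimensional linear subspace $E\subset X$;
\item{\rm (ii)} $\overline{T(D)}$ is a polyhedron for every $n$ and every continuous linear $T:X\to\R^n$.
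\end{description}
\end{Theorem}
\begin{Proof}
Suppose that (i) holds and $D\in\cN$. Then $D$ is Noetherian, so its nonempty faces have nonempty intrinsic cores. After a translation and a preimage, we may assume that $0\in D$ and that $X=\spn D$ has its finest locally convex topology. Then $\lin D$ has infinite codimension in $X$. We use the notation of \eqref{VF}. Let $F$ be a nonempty face of $D$ such that $V_F$ has finite codimension.

\medskip\noindent
{\sc Claim 1.} \textit{There is $g\in\widehat D^{\,*}$ with $F=\{x\in D\mid g(x)=0\}$.}

Take $p\in\icr F$ and write $X=V_F\oplus E$. By \eqref{VF}, $R_p=V_F+(R_p\cap E)$ and the finite-dimensional cone $R_p\cap E$ is pointed. It is closed by (i). So some linear functional $\ell$ on $E$ is positive at all its nonzero points. Extend $\ell$ by zero on $V_F$ and put $g(x)=\ell(x-p)$. Then $g\ge0$ on $D$, with equality exactly on $D\cap(p+V_F)=F$.

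\medskip\noindent
{\sc Claim 2.} \textit{There is a nonempty face $G\subset F$ with $\dim(V_F/V_G)=1$.}

Take $e\in\icr F$ and $w\in V_F\setminus\lin D$. The line $e+\R w$ is not contained in $D$, and it meets $D$ in a closed interval having $e$ as an inner point. An endpoint of this interval generates a face which lies in $F$ and does not contain $e$. Since $D$ is Noetherian, we can therefore choose a maximal nonempty face $G\subsetneq F$. Take $p\in\icr G$. As $e\notin G$, \eqref{VF} gives $e-p\in V_F\setminus V_G$.

Suppose that $\dim(V_F/V_G)\ge2$. Choose a two-dimensional subspace $E\subset V_F$ with $e-p\in E$ and $E\cap V_G=\{0\}$. The cone $R_p\cap E$ is nonzero, pointed and closed. Hence it contains a vector $v\ne0$ of its boundary in $E$. Rescale $v$ so that $p+2v\in D$, and put $x=p+v$. Then $x\in F\setminus G$ and $p\in F_D(x)$, so $G\subsetneq F_D(x)\subset F$. By the maximality of $G$, we get $x\in\icr F$. Thus $E\subset R_x$, which means that $x$ is an interior point of $D\cap(p+E)$ in the plane $p+E$. Then $v$ is an interior point of $R_p\cap E$ in $E$. This contradiction proves the claim.

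\medskip
Claim~2 gives nonempty faces $D=F_0\supsetneq F_1\supsetneq\cdots$ such that $V_{F_n}$ has codimension $n$. Let $g_n$ be the function given by Claim~1 for $F_n$. The sum $g_1+\dots+g_{n-1}$ vanishes on $F_{n-1}$, whereas $g_n$ does not. So $(g_n)_{n\ge1}$ is escaping in $\widehat D^{\,*}$. But $\widehat D^{\,*}=-(\widehat D)^o$ belongs to $\cN$ and is Noetherian by Theorem~\ref{main}. This contradiction settles case (i).

Now assume (ii). Every finite-dimensional subspace of $\R\times X^*$ lies in one of the form $\R\times\spn\{x_1^*,\dots,x_n^*\}$. Put $T=(x_1^*,\dots,x_n^*)$. The intersection of $\widehat D^{\,*}$ with the latter subspace consists of the functions $h\circ T$, where $h$ is affine and nonnegative on the polyhedron $\overline{T(D)}$. It is therefore a polyhedral cone. Thus $\widehat D^{\,*}$ has polyhedral finite-dimensional sections, and so it satisfies (i). It has infinite rank by Proposition~\ref{orthant}(i). Hence $\widehat D^{\,*}\notin\cN$, and so $D\notin\cN$.
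\end{Proof}

\begin{Corollary}\label{zeroone}
Let $D$ be a closed convex set in a lcHtvs. Suppose that all its finite-dimensional affine sections are polyhedra, or that the closures of all its finite-dimensional continuous linear images are polyhedra. Then $D$ is either a gpcs or universal, and not both.
\end{Corollary}
\begin{Proof}
No gpcs is universal, because the gpcs form a proper calculus. If $D$ has infinite rank, apply Theorem~\ref{poly}. Otherwise, for $D\neq\emptyset$, write $D=C+X_0$ as in \eqref{cyl}. The set $C$ is a section of $D$. It is also an image of $D$, since the Hahn--Banach theorem gives a continuous projection of $X$ onto $W$ which vanishes on $X_0$. So $C$ is a polyhedron and $D$ is a gpcs.
\end{Proof}

\begin{Example}{\rm The unit ball $B$ of $c_0$ has polyhedral finite-dimensional sections \cite{Klee60}. By Corollary~\ref{zeroone} and Proposition~\ref{orthant}(i), $\cK(B)=\cS$. The same calculus is generated by every infinite-dimensional polytope, in the sense of Klee, in a separable normed space. Note that $B$ itself is Noetherian, since all its nonempty faces have finite codimension.}
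\end{Example}

\begin{Remark}{\rm Faces of codimension one also play a central role in the structure theory of polyhedral normed spaces; see \cite{FV,DRRS}. In Claim~2 their existence comes from the chain condition, and no norm is involved.}
\end{Remark}

\section{Planar Members of a Calculus}

By Proposition~\ref{round}, a set of infinite rank need not produce all finite-dimensional sets. Nevertheless, it produces planar sets with any prescribed order of contact with a tangent line.

\begin{Theorem}\label{germ}
Let $\cK$ be a calculus containing a set of infinite rank. Let $\psi:\R_+\to\R_+$ be convex, with $\psi(0)=0$, $\psi(t)>0$ for $t>0$, and $\psi(t)/t\to0$ as $t\to0^+$. Then, for each $\kappa\in(0,1)$, there is a convex function $f:[0,1]\to\R$ such that $\epi f\in\cK$ and
$$\psi(\kappa t)\le f(t)\le\psi(t)\qquad(0\le t\le1).$$
\end{Theorem}

We need two lemmas, in which $\cK$ is as in the theorem. The second one is modeled on the realization of concave functions, up to constants, as $K$-functionals of weighted sequence spaces; see \cite{BK}.

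\begin{Lemma}\label{ball}
The calculus $\cK$ contains a set $B\subset\R^\N$ such that
$$\Big\{y\ \Big|\ \sum_n|y_n|\le1\Big\}\subset B\subset[-1,1]^\N .$$
\end{Lemma}
\begin{Proof}
Let $D\in\cK$ have infinite rank. If $D$ is universal, take $B=[-1,1]^\N$. Otherwise, Theorem~\ref{main} gives a point $p\in\icr D$. Equip $V=\spn(D-D)$ with its finest locally convex topology. The symmetric set $U=\{v\in V\mid p\pm v\in D\}$ belongs to $\cK$ and is absorbing by \eqref{VF}. Its gauge is a seminorm with kernel $\lin D$. The completion $Z$ of $V/\lin D$ is an infinite-dimensional Banach space. Its unit ball is a closed image of $U$, so it belongs to $\cK$.

By Day's theorem \cite{Day62}, every infinite-dimensional Banach space has sequences of unit vectors $z_n$ and of norm-one functionals $z_n^*$ with $\langle z_n^*,z_j\rangle=\delta_{nj}$. Let $B$ be the closed image of the ball of $Z$ under $z\mapsto(\langle z_n^*,z\rangle)_n$.
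\end{Proof}

\begin{Lemma}\label{lacunary}
Let $0<r<1$, and let $a_n,b_n>0$ satisfy $a_{n+1}\le r^2a_n$ and $b_{n+1}\le r^2b_n$ for all $n$. Put
$$H=\{(t,s)\in\R_+^2\mid s\ge b_n(t-a_n)\ \ \forall n\}.$$
Then there is $G\in\cK$ with $\{((1-r)t,s)\mid(t,s)\in H\}\subset G\subset H$.
\end{Lemma}
\begin{Proof}
Take $B$ from Lemma~\ref{ball}. Let $G$ be the closed projection to the $(t,s)$-plane of the set of all $(t,s,y,z)\in\R^2\times\R^\N\times\R^\N$ satisfying
\begin{equation}\label{system}
t\ge0,\qquad y\in B,\qquad (s,z)\in\widehat B,\qquad t=a_ny_n+z_n/b_n\quad\forall n .
\end{equation}
The equations define a closed subspace, so $G\in\cK$. Since \eqref{system} implies $y_n\le1$ and $z_n\le s$, we have $G\subset H$.

Let $(t,s)\in H$. If $s=0$, then $t=0$ and $(0,0)\in G$. Suppose that $s>0$ and put $\sigma_n=s/b_n$, so that $t\le a_n+\sigma_n$. It suffices to find $y_n,w_n\ge0$ with
\begin{equation}\label{split}
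t=a_ny_n+\sigma_nw_n\quad\forall n,\qquad \sum_ny_n\le\frac1{1-r},\qquad\sum_nw_n\le\frac1{1-r}.
\end{equation}
Indeed, the point $\big((1-r)t,\,s,\,(1-r)y,\,(1-r)sw\big)$ then satisfies \eqref{system}.

The ratios $\rho_n=\sigma_n/a_n$ satisfy $\rho_{n+1}\ge r^{-4}\rho_n$. Set
$$(y_n,w_n)=\begin{cases}(t/a_n,\,0)&\text{if }\rho_n\le r,\\ \big(t/(a_n+\sigma_n),\,t/(a_n+\sigma_n)\big)&\text{if }r<\rho_n<1/r,\\ (0,\,t/\sigma_n)&\text{if }\rho_n\ge1/r.\end{cases}$$
The middle case occurs for at most one index $k$. If it occurs, then $y_k=w_k\le1$ and $t\le(1+1/r)\min\{a_k,\sigma_k\}$. So both sums in \eqref{split} are at most
$$1+\Big(1+\frac1r\Big)(r^2+r^4+\cdots)=\frac1{1-r}.$$
Suppose that it does not occur. Then $t\le(1+r)a_n$ at the last index of the first kind, if there is one, and $t\le(1+r)\sigma_n$ at the first index of the third kind. So both sums are at most $(1+r)(1+r^2+r^4+\cdots)=1/(1-r)$.
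\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{germ}]
Fix $\theta\in(\kappa,1)$. For $\tau\in(0,1]$, let $t\mapsto b(t-a)$ be the supporting line of $\psi$ at $\tau$ whose slope $b>0$ is the right derivative $\psi'_+(\tau)$. Since $\psi(t)/t\to0$, we have $0<a<\tau$. Round $a$ up and $b$ down to integer powers $a'$ and $b'$ of $\theta$. Then
$$b(\theta t-a)_+\le b'(t-a')_+\le\psi(t)\qquad(t\ge0).$$
Let $\Sigma$ be the set of all pairs $(a',b')$ obtained in this way, and put $g(t)=\sup_{\Sigma}b'(t-a')_+$. Choosing $\tau=\theta t$, we see that
\begin{equation}\label{g}
\psi(\theta t)\le g(t)\le\psi(t)\qquad(0\le t\le1).
\end{equation}

For each $\beta>0$, only finitely many pairs in $\Sigma$ have $b'\ge\beta$. Indeed, for such pairs $\psi(2a)\ge ba\ge\beta a$, which keeps $a$ away from $0$, while $a\le1$ and $b\le\psi'_+(1)$. Say that $(a'',b'')$ dominates $(a',b')$ if $a''\le a'$ and $b''\ge b'$. By the finiteness just shown, each pair in $\Sigma$ is dominated by a maximal one, so the maximal pairs suffice to define $g$. There are infinitely many of them, because $g>0$ on $(0,1]$. Listing them as $(a_n,b_n)$ in decreasing order of the second coordinate, we get $b_{n+1}\le\theta b_n$ and, by maximality, $a_{n+1}\le\theta a_n$.

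Choose $m$ so large that $r:=\theta^{m/2}$ satisfies $\theta(1-r)\ge\kappa$. Apply Lemma~\ref{lacunary} to each of the $m$ subsequences given by the residue of $n$ modulo $m$. Let $G\in\cK$ be the intersection of the $m$ resulting sets. The set
$$\{(t,s)\mid0\le t\le1,\ ((1-r)t,s)\in G\}$$
belongs to $\cK$. Over $[0,1]$, it contains the epigraph of $g$ and lies in the epigraph of $t\mapsto g((1-r)t)$. Being closed and convex, it is the epigraph of a convex function $f$ with $g((1-r)t)\le f(t)\le g(t)$. As $\psi$ is nondecreasing, \eqref{g} gives the required estimates.
\end{Proof}

Recall that an expansion of the real field is \textit{o-minimal} if each definable subset of $\R$ is a finite union of points and intervals. The semialgebraic sets form the simplest example.

\begin{Corollary}\label{tame}
Let $\cK$ be a calculus, each of whose members in $\R^2$ is definable in some o-minimal expansion of the real field. Then $\cK$ consists exactly of the sums of its finite-dimensional members and closed linear subspaces. If all its members in $\R^2$ are polyhedra, then $\cK$ is the class of gpcs.
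\end{Corollary}
\begin{Proof}
Suppose that $\cK$ contains a set of infinite rank. Put $a_1=\frac12$, $a_{n+1}=a_n^3$, and $\psi(t)=\sup_na_n(t-a_n)_+$. Then $0<\psi(t)\le t^2/4$ for $t>0$, while $\psi(a_n)\le a_n^4$ and $\psi(2a_n)\ge a_n^2$. Theorem~\ref{germ} with $\kappa=\frac12$ gives a function $f$ with $\epi f\in\cK$ such that, for large $n$,
$$f(a_n)<a_n^3,\qquad f(4a_n)\ge a_n^2>(4a_n)^3 .$$
So the set $\{t\in(0,1]\mid(t,t^3)\in\epi f\}$ has infinitely many components, contrary to o-minimality. Hence every nonempty member of $\cK$ has the form \eqref{cyl}. This proves the first assertion, the sums being understood as in \eqref{cyl}.

Now suppose that all planar members are polyhedra, and let $C\in\cK$ be nonempty and finite-dimensional. The cone $\widehat C$ is the sum of its lineality space and a pointed cone having a compact base. This base is an affine section of $\widehat C$, so it belongs to $\cK$, and all its planar sections are polygons. By Klee's theorem \cite{Klee59}, a finite-dimensional compact convex set with this property is a polytope. Thus $C$ is a polyhedron, and every member of $\cK$ is a gpcs.
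\end{Proof}

\end{document}
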